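\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Reg}{\widehat{Re}_N}
\newcommand{\Seq}{\widehat{C}_N}

\begin{document}
\title{Sequential Logistic PCA (SLPCA): A Short Proof and a Correction of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential Logistic Principal Component Analysis (SLPCA) reduces the dimension of a binary data stream one sample at a time. The main theorem of Kang and Spanos states that its Regret ends up within a constant of the sequential loss and of the batch loss. In this paper, we prove the upper bound against the sequential loss, and both bounds against the batch loss, by comparing each code with the zero code. This gives their constants at every rank and horizon, when the codes are bounded through the regularizer. For smaller bounds on the codes, a second argument replaces their constants against the sequential loss by zero in rank one, and recovers them up to a factor in higher rank. The remaining inequality, the lower bound against the sequential loss, is shown to be false.
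\end{abstract}

\section{Introduction}
Many sensing systems report ON/OFF states in streams too long to store and refit. Principal Component Analysis (PCA) was adapted to such data by replacing the squared error with an exponential-family likelihood~\cite{collins}. The Bernoulli case is known as Logistic PCA (LPCA)~\cite{schein}.

Kang and Spanos~\cite{kang} introduced a sequential version, SLPCA. Their main result~\cite[Theorem 2]{kang} compares its Regret with a sequential loss and a batch loss. The first comparison adapts the telescoping of distances in online gradient descent~\cite{zinkevich}. The second passes through a quasi-martingale convergence theorem taken from~\cite{mairal,mardani}. Shen, Mardani and Giannakis~\cite{shen} later obtained sublinear regret for a different recursion, which shrinks the subspace matrix at each step, and remarked that the bound in~\cite{kang} does not vanish. We know of no other proof for SLPCA itself.

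In this work, we obtain both comparisons from two facts: the chosen code is no worse than zero, and a gradient step never raises the loss of the current sample. We then treat constants that depend on the run. No outside result is used beyond calculus and convexity. The theorem cannot be proved exactly as printed, because one of its four inequalities fails, as we show by an example. Of the other three, we prove the statement in full. We fall short of the printed explicit constants only when the rank exceeds one and the bound on the codes is smaller than the one given by the regularizer.

Section II recalls the algorithm. Section III gives the proofs and compares the constants with those of~\cite{kang}. Section IV presents the counterexample, and Section V concludes.

\section{Algorithm Framework}
We follow the notation of~\cite{kang}, without the tildes on the iterates. All norms and inner products are Frobenius.

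\subsection{Logistic Loss}
The data are an arbitrary sequence of signed vectors $\bx_t\in\{-1,1\}^P$. Put
\[
\ell(u)=\log(1+e^{-u}),\qquad s(u)=-\ell'(u)=\frac{1}{1+e^u}.
\]
The function $\ell$ is positive, decreasing and convex, with $0<s<1$ and $\ell''\le 1/4$. For a \emph{code} $\ba\in\mathbb{R}^{1\times r}$ and a matrix $\bV\in\mathbb{R}^{P\times r}$ with rows $\bv_j$, the loss is
\[
h_t(\ba,\bV)=\sum_{j=1}^P\ell(x_{tj}\ba\bv_j^T).
\]
In particular, $h_t(\mathbf{0},\bV)=P\log2$ for every $\bV$.

\subsection{Batch Logistic PCA (BLPCA)}
Fix $\gamma>0$. From $N$ samples, the batch method produces a matrix $\bV^*$ and codes satisfying
\begin{equation}\label{eq:batch}
\ba_t^*=\arg\min_{\ba}\ h_t(\ba,\bV^*)+\tfrac{\gamma}{2}\|\ba\|^2 .
\end{equation}
We need no property of $\bV^*$, so it may be a local or a global solution.

\subsection{Sequential Logistic PCA (SLPCA)}
From any initial matrix $\bV^0$, with step sizes $\eta_t>0$, SLPCA computes
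\begin{align}
\ba_t&=\arg\min_{\ba}\ h_t(\ba,\bV^{t-1})+\tfrac{\gamma}{2}\|\ba\|^2,\label{eq:code}\\
\bV^t&=\bV^{t-1}-\eta_t\bG_t,\label{eq:step}
\end{align}
where $\bG_t=\nabla_{\bV}h_t(\ba_t,\bV^{t-1})$. In terms of the \emph{margins} $u_{tj}=x_{tj}\ba_t(\bv_j^{t-1})^T$, the update reads
\begin{equation}\label{eq:row}
\bv_j^t=\bv_j^{t-1}+\eta_t x_{tj}s(u_{tj})\ba_t .
\end{equation}
Hence $\|\bG_t\|^2\le P\|\ba_t\|^2$.

\section{Convergence Analysis}
\subsection{Evaluation Functions}
The batch loss, the sequential loss and the Regret of~\cite{kang} are, respectively,
\begin{align*}
C_N&=\frac1N\sum_{t=1}^N h_t(\ba_t^*,\bV^*),\\
\Seq&=\frac1N\sum_{t=1}^N h_t(\ba_t,\bV^N),\\
\Reg&=\frac1N\sum_{t=1}^N h_t(\ba_t,\bV^t).
\end{align*}
Theorem 2 of~\cite{kang} asserts that, for $\eta_t=Ct^{-1/2}$ or $\eta_t=C$, the Regret is asymptotically within a constant of $\Seq$ and of $C_N$. The text after it bounds the limit of $|\Reg-\Seq|$ by
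\begin{equation}\label{eq:claim}
\begin{cases}
\gamma\Omega^2/2&\text{if }\eta_t=Ct^{-1/2},\\
\gamma\Omega^2+C\Omega^2&\text{if }\eta_t=C.
\end{cases}
\end{equation}
We read these limits as upper limits. The constant $\Omega$ is a bound on $\|\ba_t\|$. Its existence is inferred in~\cite{kang} from the regularizer, and no value is given. We first take the value that the regularizer supplies,
\[
\Omega_0=\sqrt{(2P\log2)/\gamma},
\]
and afterwards allow any smaller valid bound.

\subsection{The Regret Bound}
\begin{lemma}\label{lem:zero}
For every $t$,
\[
0\le h_t(\ba_t,\bV^t)\le h_t(\ba_t,\bV^{t-1})\le P\log2-\tfrac{\gamma}{2}\|\ba_t\|^2 .
\]
In particular, $\|\ba_t\|\le\Omega_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:row}, the update adds $\eta_ts(u_{tj})\|\ba_t\|^2\ge0$ to the $j$th margin. Since $\ell$ is positive and decreasing, the first two inequalities follow. For the third, compare $\ba_t$ with $\mathbf{0}$ in \eqref{eq:code}.
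\end{proof}

\begin{theorem}\label{thm:main}
For every rank, stream, initialization and sequence of positive step sizes, and every $N\ge1$,
\[
\Reg-\Seq\le\frac{\gamma\Omega_0^2}{2},\qquad
|\Reg-C_N|\le\frac{\gamma\Omega_0^2}{2}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:zero} puts $\Reg$ in $[0,P\log2]$. Comparing $\ba_t^*$ with $\mathbf{0}$ in \eqref{eq:batch} puts $C_N$ in the same interval. Finally, $\Seq\ge0$ and $P\log2=\gamma\Omega_0^2/2$.
\end{proof}

This proves three of the four inequalities in~\cite[Theorem 2]{kang}, with both constants in \eqref{eq:claim} for every $\Omega\ge\Omega_0$. The fourth is refuted in Section IV.

\subsection{Run-Dependent Constants}
The constant $P\log2$ is also the loss of guessing each bit with a fair coin, so it is natural to ask for bounds in terms of the codes that actually occur. From now on, $\eta_t=Ct^{-1/2}$ or $\eta_t=C$. In both cases $\tau_N=\sum_{t\le N}\eta_t$ tends to infinity, and $\tau_N\le2N\eta_N$.

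The next identities are from~\cite[Lemmas 3 and 5]{kang}, and we reprove them. The same homogeneity underlies the balancing of layers in~\cite{du}.

\begin{lemma}\label{lem:norm}
For every $t$ and $N$,
\begin{gather}
-\langle\bG_t,\bV^{t-1}\rangle=\sum_j u_{tj}s(u_{tj})=\gamma\|\ba_t\|^2,\label{eq:euler}\\
\|\bV^N\|^2=\|\bV^0\|^2+\sum_{t\le N}\bigl(2\gamma\eta_t\|\ba_t\|^2+\eta_t^2\|\bG_t\|^2\bigr).\label{eq:norm}
\end{gather}
Thus $\|\bV^N\|^2$ is nondecreasing and is $O(\tau_N)$.
\end{lemma}
\begin{proof}
The first equality follows from \eqref{eq:row}. The second is the optimality condition of \eqref{eq:code}, multiplied by $\ba_t$. Squaring \eqref{eq:step} and summing gives \eqref{eq:norm}. Each summand there is at most $(2\gamma+CP)\eta_t\|\ba_t\|^2$, and $\|\ba_t\|\le\Omega_0$.
\end{proof}

\begin{lemma}\label{lem:small}
If $r=1$, then $\sum_{t\le N}\eta_t\|\ba_t\|^2=o(\tau_N)$ and $\|\bV^N\|^2=o(N\eta_N)$.
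\end{lemma}
The proof is in Appendix A. The lemma confirms, in weighted mean square, the decay of the codes that was observed numerically in~\cite{kang}.

\begin{theorem}\label{thm:run}
Let $\Omega$ be any bound on all $\|\ba_t\|$, and put $D=\limsup_{N\to\infty}(\Reg-\Seq)$.
\begin{itemize}
\item[(a)] If $\eta_t=C$, then $D\le\gamma\Omega^2+C\sup_t\|\bG_t\|^2$.
\item[(b)] If $\eta_t=Ct^{-1/2}$, then $D\le8\gamma\Omega^2$.
\item[(c)] If $r=1$, then $D\le0$ for both step sizes.
\end{itemize}
\end{theorem}
\begin{proof}
We sum the gradients themselves, as in the study of gradient equilibrium~\cite{angelopoulos}. Let $\bS_N=-\sum_{t\le N}\bG_t$. Lemma~\ref{lem:zero}, convexity and \eqref{eq:euler} give
\begin{align}
N(\Reg-\Seq)&\le\sum_{t\le N}\langle\bG_t,\bV^{t-1}-\bV^N\rangle\nonumber\\
&=\langle\bS_N,\bV^N\rangle-\gamma\sum_{t\le N}\|\ba_t\|^2.\label{eq:key}
\end{align}
If $\eta_t=C$, then $\bS_N=(\bV^N-\bV^0)/C$. By Lemma~\ref{lem:norm}, the right side of \eqref{eq:key} equals
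\[
\sum_{t\le N}\bigl(\gamma\|\ba_t\|^2+C\|\bG_t\|^2\bigr)+O(\sqrt N),
\]
which proves (a). For either step size, summation by parts with $1/\eta_0=0$ gives
\[
\bS_N=\frac{\bV^N}{\eta_N}-\sum_{t\le N}\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)\bV^{t-1}.
\]
The coefficients in the sum are nonnegative with total $1/\eta_N$, and $\|\bV^{t-1}\|\le\|\bV^N\|$. Hence $\|\bS_N\|\le2\|\bV^N\|/\eta_N$, and
\[
\Reg-\Seq\le\frac{2\|\bV^N\|^2}{N\eta_N}.
\]
Now (c) follows from Lemma~\ref{lem:small}. For (b), we have $N\eta_N=C\sqrt N$, and \eqref{eq:norm} gives $\|\bV^N\|^2\le4\gamma\Omega^2C\sqrt N+O(\log N)$.
\end{proof}

We compare these bounds with \eqref{eq:claim}.

Firstly, in rank one, (c) improves both constants for every valid $\Omega$. All experiments in~\cite{kang} use this rank.

Secondly, (a) gives $\gamma\Omega^2+C\Omega^2$ in every rank when $\Omega$ bounds the gradients as well as the codes, which is how the appendix of~\cite{kang} uses it. There the gradient bound is deduced from $\|\bG_t\|\le\|\ba_t\|$. That inequality fails for $P>4$, since the ratio of the two norms approaches $\sqrt P/2$ at small margins. If $\Omega<\Omega_0$ bounds only the codes, (a) gives $\gamma\Omega^2+PC\Omega^2$.

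Thirdly, for $r\ge2$ and $\Omega<\Omega_0$, (b) has $8$ in place of $1/2$, and we do not close this gap. The sketch in~\cite{kang} does not establish $1/2$ either. It uses $\|\bV^N-\bV^{t-1}\|\le\|\bV^N\|$ without proof, and even granting this, its estimates evaluate to $2\gamma\Omega^2$.

\section{A Switching Binary-State System}
The argument in~\cite{kang} estimates $\Reg-\Seq$ from above, with no assumption on the stream, and then states the result with an absolute value. No choice of constant makes this valid. Consider three devices, of which two are always ON and the third switches at the powers of two.

\begin{theorem}\label{thm:false}
Let $P=3$, $r=1$, $0<C\le\gamma/2$ and $\bV^0=(\delta,\delta,\delta)^T$ for any $\delta>0$. For $k\ge0$, let
\[
\bx_t=(1,1,(-1)^k)\quad\text{when }2^k\le t<2^{k+1}.
\]
Then, for both step sizes,
\[
\limsup_{N\to\infty}\,(\Seq-\Reg)=\infty.
\]
\end{theorem}

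The proof is in Appendix B. The third row of $\bV$ changes sign soon after each switch, so the final matrix mispredicts the preceding block with growing confidence. The example allows an arbitrarily small initialization and the values $C=0.05$, $\gamma=0.1$ used in~\cite{kang}. It is deterministic, and we make no claim about this inequality under an added i.i.d.\ assumption.

\section{Conclusion}
The Regret of SLPCA is within a constant of the batch loss, and at most a constant above the sequential loss, because the zero code is always available. In rank one, its excess over the sequential loss is asymptotically at most zero. The sequential loss itself can be unbounded. Whether Lemma~\ref{lem:small} holds in every rank is left open. A positive answer would extend Theorem~\ref{thm:run}(c) with the same proof.

\appendices
\section{Proof of Lemma~\ref{lem:small}}
We repeat the norm calculation with an exponent just below two. Potentials of this kind are familiar from $p$-norm algorithms~\cite{grove}. Fix $0<\epsilon<1$ and write $[u]=\operatorname{sgn}(u)|u|^{1-\epsilon}$. Then
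\begin{equation}\label{eq:scalar}
[u]s(u)\ge us(u)-\epsilon\qquad(u\in\mathbb{R}).
\end{equation}
For $u\le0$, this follows from $|u|^{1-\epsilon}\le|u|+\epsilon$. For $u>0$, use $u^{-\epsilon}\ge1-\epsilon\log u\ge1-\epsilon u$ and $u^2s(u)\le u^2e^{-u}<1$.

As $r=1$, the codes $a_t$ and the rows $v_j$ are scalars. The function $\Phi(\bV)=\sum_j|v_j|^{2-\epsilon}/(2-\epsilon)$ is convex, with partial derivatives $[v_j]$. By \eqref{eq:row}, \eqref{eq:scalar} and \eqref{eq:euler},
\begin{align*}
\Phi(\bV^t)-\Phi(\bV^{t-1})
&\ge\eta_t\sum_j[v_j^{t-1}]\,x_{tj}a_ts(u_{tj})\\
&=\eta_t|a_t|^\epsilon\sum_j[u_{tj}]s(u_{tj})\\
&\ge\eta_t|a_t|^\epsilon(\gamma a_t^2-\epsilon P)\\
&\ge\eta_t(\gamma a_t^2-\epsilon K),
\end{align*}
where $K=\gamma+P(1+\Omega_0)$. The last step uses $|a_t|^\epsilon\le1+\Omega_0$ and $|a|^{2+\epsilon}\ge a^2+\epsilon a^2\log|a|\ge a^2-\epsilon$. Summing over $t$,
\[
\gamma\sum_{t\le N}\eta_ta_t^2\le\Phi(\bV^N)+\epsilon K\tau_N .
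\]
By Lemma~\ref{lem:norm}, $\Phi(\bV^N)\le P\|\bV^N\|^{2-\epsilon}=o(\tau_N)$. Divide by $\tau_N$, let $N\to\infty$, and then let $\epsilon\to0$. This proves the first claim. The second follows from \eqref{eq:norm} and $\tau_N\le2N\eta_N$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:false}}
By symmetry, $\bV^t=(p_t,p_t,q_t)^T$. Let $B_k$ be the block of times $2^k\le t\le n_k$, where $n_k=2^{k+1}-1$. At a step $t\in B_k$, write $p=p_{t-1}$, $w=(-1)^kq_{t-1}$ and $a=a_t$. The optimality condition is
\begin{equation}\label{eq:opt}
\gamma a=2p\,s(pa)+w\,s(wa),
\end{equation}
and both $p$ and $w$ are updated by the map $y\mapsto y+\eta_ta\,s(ya)$.

\emph{Step 1: the codes are positive.} We show by induction that $p\ge\delta$ and $|w|\le p$. Under these conditions, the objective in \eqref{eq:code} has slope $-(2p+w)/2\le-p/2$ at zero, and second derivative at most $\gamma+3p^2/4$. Hence
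\begin{equation}\label{eq:lower}
a\ge\frac{2p}{4\gamma+3p^2}\ge\frac cp,\qquad c=\frac{2\delta^2}{4\gamma+3\delta^2}.
\end{equation}
So the step increases both $p$ and $w$, which preserves $p\ge\delta$ and $w\ge-p$. The update map is increasing, because $\eta_ta^2\le C\Omega_0^2\le3\log2<4$. Thus $w\le p$ is preserved too. Passing to a new block only changes the sign of $w$.

\emph{Step 2: adaptation is fast.} Fix $M>\sqrt\gamma$, and call a step \emph{good} if $w\ge M$. Put $n=n_k$ and $\rho=\|\bV^n\|\ge\delta$. During $B_k$ we have $p\le\rho$, and $w$ increases from a value of at least $-\rho$. By \eqref{eq:lower}, a step that is not good raises $w$ by at least $\eta_nc\,s(M\Omega_0)/\rho$. By Lemma~\ref{lem:small}, the number of such steps is at most
\[
1+\frac{(M+\rho)\rho}{\eta_nc\,s(M\Omega_0)}=o(n).
\]
Therefore $B_k$ has at least $2^{k-1}$ good steps for all large $k$. As $M$ is arbitrary, the final values $W_k=(-1)^kq_{n_k}$ tend to infinity. In particular, $W_{k+1}\ge W_k$ for infinitely many $k$.

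\emph{Step 3: the preceding block is mispredicted.} At a good step, let $z=wa>0$. Multiplying \eqref{eq:opt} by $w$ gives $\gamma z\ge M^2s(z)$. So $M^2/\gamma\le z(1+e^z)\le e^{2z}$, that is, $z\ge\log(M/\sqrt\gamma)$.

Take a large $k$ with $W_{k+1}\ge W_k$, and let $N=n_{k+1}$. For each good $t\in B_k$, the third coordinate alone gives
\[
h_t(a_t,\bV^N)\ge\ell(-a_tW_{k+1})\ge a_tW_{k+1}\ge z .
\]
There are at least $2^{k-1}\ge N/8$ such $t$. Hence
\[
\limsup_{N\to\infty}\Seq\ge\tfrac18\log(M/\sqrt\gamma).
\]
Let $M\to\infty$, and recall from Lemma~\ref{lem:zero} that $\Reg\le3\log2$.\hfill$\square$

\end{document}
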